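# Modular Reward Design Is Free for Norm Balls and Quadratic in the Worst Case, up to Logarithms

Claude

*Autonomous unpublished manuscript*

## Abstract

A modular reward designer turns observed mediators and noisy rewards into a bounded surrogate reward for a black-box bandit oracle. Its *price* is the worst-case amount by which the oracle's true regret exceeds its surrogate regret against the same policy. We bound the best price for i.i.d. contexts, an unknown mediator distribution on a finite set, and noise level $\sigma\ge1$.

Suppose that surrogacy holds, and that ordinary bandit algorithms for a bounded reward class achieve regret $\sigma\sqrt{Dn}$ on every action set with known offsets, at every horizon $n\le T$. Up to logarithms in $T$ and in the numbers of actions and mediator values, we prove three results.

1. Every such class has a designer with price $\sigma D\sqrt T$.
2. If the class is convex and symmetric and the oracle never sees the raw rewards, the price is $\sigma\sqrt{DT}$.
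3. For some non-convex classes, the first bound cannot be improved at a horizon of order $\sigma^2D^2$.

The upper bounds extend to bounded violations of surrogacy. For linear and kernel classes, the second designer runs in polynomial time and needs no finiteness of the mediator set.

## 1. Introduction

In mobile health, an intervention often acts on a very noisy outcome through a mediator that is easier to measure. Anonymous (2026) proposed to exploit this with two separate components. A reward designer learns the map from mediators to rewards, and an off-the-shelf adversarial bandit oracle optimizes the designed reward. The oracle never faces the outcome noise, and the designer never chooses an action.

Does this separation lose anything? The difficulty is that the designer cannot choose its own data. Anonymous (2026) treats a linear model, and the proof there fixes the policy and assumes a well-conditioned design covariance. Without such assumptions, the standard remedy is to give the oracle an upper confidence bound. This costs $\tilde O(\sigma d\sqrt T)$ for $d$-dimensional linear rewards, whereas an algorithm that controls its own actions pays $\tilde O(\sigma\sqrt{dT})$ with polynomially many actions. For general classes, the analysis of optimism pays for the eluder dimension, which can be as large as the mediator set even for thresholds.

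We compare the best designer with the best ordinary bandit algorithm, each evaluated in its worst case over action sets.

**Contributions.**

- **Every class.** Modularity at most squares the effective dimension (Theorem 1). No structural or entropy assumption is needed.
- **Norm balls.** For convex symmetric classes, modularity costs only logarithmic factors, provided the oracle does not see raw rewards (Theorem 2). The designer uses a *pessimistic* estimate and pays an exploration bonus one epoch in advance. For linear and kernel rewards, it replaces the dimension in the optimistic bound by its square root, at the cost of a factor $\sqrt{\log K}$ with $K$ actions (Corollary 1).
- **Tightness.** For a non-convex class, every designer needs about $\sigma^2D^2$ rounds to obtain a nontrivial guarantee. An ordinary algorithm needs about $\sigma^2D$ (Theorem 3).

Appendix A discusses related work and the origins of our tools.

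## 2. Problem Setup

**Notation.** $C$ and $c$ are positive universal constants. For a distribution $Q$, we write $Qg=\mathbb E_{X\sim Q}\,g(X)$. We set $\varepsilon_0=\sigma/\sqrt T$.

**Contextual bandit with mediators.** In round $t\le T$, a context $S_t$ is drawn i.i.d. and one of $K$ actions $A_t$ is chosen. The pair $(M_t,R_t)$ is then drawn from a fixed unknown kernel given $(S_t,A_t)$. The mediator $M_t$ lies in a set $\mathcal M$, which is finite except in Corollary 1. Any part of the context that affects the reward directly is included in $M_t$. We are given a closed class $\mathcal F$ of functions $\mathcal M\to[-1,1]$. We call it a *norm ball* if it is convex and $\mathcal F=-\mathcal F$.

**Assumption 1 (Approximate surrogacy).** *Let $r_t=\mathbb E[R_t\mid S_t,A_t,M_t]$. There is $f\in\mathcal F$ with $|r_t-f(M_t)|\le\mathcal E\le1$. Given $(S_t,A_t,M_t)$, the noise $\xi_t=R_t-r_t$ is $\sigma$-sub-Gaussian, where $\sigma\ge1$.*

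The case $\mathcal E=0$ is surrogacy (Prentice, 1989) at the level of conditional means.

**Designer and oracle.** The designer knows $\mathcal F,\sigma,\mathcal E,T$ and $K$. Before round $t$, it uses $(M_s,R_s)_{s<t}$ to choose a function $g_t$ on $\mathcal M$. The oracle receives the surrogate reward $g_t(M_t)$.

An oracle is any rule for choosing $A_t$. It may know the environment and may see $g_1,\dots,g_t$, the contexts and the past mediators. As in Anonymous (2026), it never sees the raw rewards.

**Price.** Let $Q_\pi$ be the law of the mediator under a policy $\pi$, and let $\mu_\pi$ be the mean reward of $\pi$. Define
$$\mathrm{Reg}(\pi)=\mathbb E\sum_{t}(\mu_\pi-R_t),\qquad \widetilde{\mathrm{Reg}}(\pi)=\mathbb E\sum_t\big(Q_\pi g_t-g_t(M_t)\big).$$
The *price* of a designer is the supremum of $\mathrm{Reg}(\pi)-\widetilde{\mathrm{Reg}}(\pi)$ over environments, oracles and policies.

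Our designers keep $g_t\in[-1,33]$. With EXP4 as the oracle (Auer et al., 2002), for example, the true regret against a finite policy class $\Pi$ is at most $C\sqrt{KT\log|\Pi|}$ plus the price. Only the price depends on $\sigma$.

**The benchmark.** Fix arms $\mathcal X\subseteq\mathcal M$ and known offsets $o:\mathcal X\to\mathbb R$. Consider the ordinary bandit in which arm $x$ pays $\mathcal N(o(x)+f(x),\sigma^2)$ for an unknown $f\in\mathcal F$. Let $\mathfrak R_n$ be its minimax regret at horizon $n$, maximized over $(\mathcal X,o)$. Put
$$D=\max\Big\{1,\ \max_{n\le T}\frac{\mathfrak R_n^2}{\sigma^2n}\Big\}.$$

**Proposition 1.** *If $K\ge|\mathcal M|$, every designer has price at least $\mathfrak R_T$.*

**Decoupling.** A number $\kappa\ge1$ is a *decoupling constant at $f_0\in\mathcal F$* if
$$\mathbb E\,(F-f_0)(X)\le\sqrt{\kappa\big(\mathbb E\,(F-f_0)(X')^2+\varepsilon_0^2\big)}\tag{1}$$
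for every finitely supported random pair $(F,X)\in\mathcal F\times\mathcal M$. Here $X'$ has the law of $X$ and is independent of $(F,X)$. For a $d$-dimensional linear class, $\kappa=d$ works (Russo & Van Roy, 2016).

**Proposition 2.** *The number $10^4D\log^2(eT)$ is a decoupling constant at every $f_0\in\mathcal F$. For a norm ball and $f_0=0$, one may replace $D$ by $\max\{1,\mathfrak R_T^2/(\sigma^2T)\}$.*

Both propositions are proved in Appendix B.

## 3. Mediator-based Online Reward Design

### 3.1. A Designer for Every Class

The first designer keeps exponential weights on pairs $(h,x)$. Such a pair is the hypothesis that the reward function is $h$ and that the oracle is being compared with the mediator value $x$.

> **Algorithm 1.** *Input:* a finite set $\mathcal P\subseteq\mathcal F$ and $\gamma\ge1$. Set $\eta=1/(72\gamma\sigma^2)$, and let $\rho_1$ be uniform on $\mathcal P\times\mathcal M$. In round $t$:
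> 1. Let $\bar h_t(y)$ and $v_t(y)$ be the mean and variance of $h(y)$ under $\rho_t$.
> 2. Announce $g_t=\bar h_t+\min\{\gamma v_t,2\}$.
> 3. After observing $(M_t,R_t)$, set
> $$\rho_{t+1}(h,x)\propto\rho_t(h,x)\exp\Big(\eta\big[(h-g_t)(x)-(h-g_t)(M_t)-4\gamma(h(M_t)-R_t)^2\big]\Big).$$

**Theorem 1 (Every class).** *Let $\kappa$ be a decoupling constant at every $f_0\in\mathcal F$. Under Assumption 1, some designer has price at most*
$$C\sigma\kappa\sqrt T\,\log^{3/2}(e|\mathcal M|T)+C\sqrt\kappa\,\mathcal ET.$$
*In particular, when $\mathcal E=0$, the price is at most $C\sigma D\sqrt T\log^{7/2}(e|\mathcal M|T)$.*

The designer is Algorithm 1 with the parameters of Appendix C. This theorem remains true if the oracle sees the raw rewards.

### 3.2. A Designer for Norm Balls

Given mediators $x_1,\dots,x_n$ and an integer $k\ge1$, put $a=n/(4k)$ and define the width
$$\phi(x)=\sup_{h\in\mathcal F}\Big\{h(x)-\frac kn\sum_sh(x_s)^2\Big\}
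=\min_{w\in\mathbb R^n}\Big\{\sup_{h\in\mathcal F}\Big|h(x)-\sum_sw_sh(x_s)\Big|+a\|w\|^2\Big\}.\tag{2}$$
The equality follows from $\frac kny^2=\max_w(wy-aw^2)$, the minimax theorem and symmetry. Note that $0\le\phi\le1$. Let $w(x)$ be the minimizer.

A *bonus rule of cost $V$* chooses $b_t:\mathcal M\to[0,8]$ as a function of $x_1,\dots,x_{t-1}$, in such a way that
$$n\phi(x)+\sum_{t=1}^n\big(b_t(x_t)-b_t(x)\big)\le V\qquad\text{for all }x_1,\dots,x_n,x\in\mathcal M.\tag{3}$$
Thus every mediator value is compensated for its final width before that width is known.

> **Algorithm 2.** *Input:* $\kappa,L\ge1$ and bonus rules. Use epochs of lengths $n_j=2^j\lceil L\rceil$ for $j\ge0$, with $k_j=\lceil\sqrt{n_j\kappa/L}\rceil$. Set $\ell_{-1}=0$.
> 1. During epoch $j$, announce $g_t=\ell_{j-1}+4b_t$. The bonus rule for $(n_j,k_j)$ is run on this epoch's mediators. In the last epoch, take $b_t=0$.
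> 2. At the end of epoch $j$, use only its data to form $\ell_j(x)=\sum_sw_s(x)R_s-\phi(x)$, clipped to $[-1,1]$.

Pessimism prevents the oracle from exploiting estimation errors. It also undervalues the comparator, but the bonus has already made up that loss in the previous epoch.

**Theorem 2 (Norm balls).** *Let $\mathcal F$ be a norm ball with decoupling constant $\kappa$ at $0$. Under Assumption 1, some designer has price at most*
$$C\sqrt{\kappa T\big(\sigma^2\log(3K)+\log(e|\mathcal M|)\log(eT)\big)}+C\sqrt\kappa\,\mathcal ET.$$
*In particular, when $\mathcal E=0$, the price is at most*
$$C\log^{3/2}(eT)\,\log^{1/2}(3K|\mathcal M|)\,\big(\mathfrak R_T+\sigma\sqrt T\big).$$

For $K\ge|\mathcal M|$, this matches Proposition 1 up to logarithms and the additive term $\sigma\sqrt T$. The general bonus rule solves a large linear program. For Hilbert balls there is an explicit rule.

**Corollary 1 (Linear and kernel rewards).** *Let $\mathcal M$ be arbitrary, and let $\mathcal F=\{\langle\theta,z(\cdot)\rangle:\|\theta\|\le1\}$ for a Hilbert-space feature map with $\|z\|\le1$. Let $\Lambda\ge1$ bound $\log\det(I+\sum_{t\le T}z(x_t)z(x_t)^\top)$ over all sequences. Under Assumption 1, a designer that runs in polynomial time, given kernel evaluations, has price at most*
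$$C\sigma\sqrt{\Lambda T\log(3K)}+C\sqrt\Lambda\,\mathcal ET.$$

In dimension $d$, one can take $\Lambda=d\log(e+T)$. For bounded features, this gives a noise term of the order stated by Anonymous (2026), with no assumption on the design. Our violation term has an additional factor $\sqrt\Lambda$.

### 3.3. The Quadratic Loss Can Occur

**Theorem 3 (Tightness).** *Let $N\ge16$ and $B,\sigma\ge1$, and suppose that $T=\lfloor(\sigma N/48B)^2\rfloor\ge1$. There is a class on $N^2$ mediator values with $D\le CN\log^3(NT)$ for which every designer with $|g_t|\le B$ has price at least*
$$\frac T8\ \ge\ \frac{c\,\sigma D\sqrt T}{B\log^3(NT)}.$$
*This holds with $\mathcal E=0$ and Gaussian noise, in each of two settings:*

1. *There are $N^2$ actions with known deterministic mediators, and the oracle has surrogate regret at most $T/8$ against the optimal action.*
2. *There are two actions with unknown mediator laws, and the oracle has surrogate regret at most $T/8$ against every policy.*

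In the first setting, an ordinary algorithm has regret $\tilde O(T/\sqrt N)$ on the same instance.

## 4. Conclusion

Up to logarithms, separating reward design from decision making is free for norm balls. For general classes it can square the effective dimension, but it never does worse.

These comparisons are worst-case over action sets, and smaller prices may be possible for a particular small set. The factor $\log|\mathcal M|$ grows with the dimension when a continuous mediator is discretized, although Corollary 1 avoids it. Finally, Theorem 3 does not cover a designer that both knows the mediators of all actions and can rely on the oracle competing with all of them.

## A. Related Work

**Bandits with Mediators.** Causal bandit algorithms exploit mediators while choosing the actions themselves, usually with known mediator distributions (Lu et al., 2020; Bilodeau et al., 2022; Liu et al., 2024; Drazkowski et al., arXiv:2612.48989). Our designers know neither these distributions nor the oracle's policy class.

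**Optimism and Elimination.** The confidence bounds of Abbasi-Yadkori et al. (2011) and Russo & Van Roy (2013) hold under arbitrary sampling, so they can serve as designed rewards. The sharper finite-action rates of Auer (2002) and Valko et al. (2013) require control of the sampling. We borrow their idea of making the design independent of the noise. The amplification of misspecification by $\sqrt d$ is familiar from Lattimore et al. (2020).

**General Function Classes.** Decision-estimation coefficients bound the regret of algorithms that choose their own actions, up to an estimation factor (Foster et al., 2021; Chen et al., 2024; Qin & Zhang, 2026). Inequality (1) is a variant of the decoupling coefficient of Zhang (2022). Algorithm 1 adapts his feel-good weights to a learner that cannot act. Proposition 2 is a change-of-measure argument in the style of Foster et al. (2021).

**Other Tools.** Equation (2) is Donoho's (1994) duality for affine estimators. Lemma 2 adapts the counting argument of Alon et al. (1997). Lemma 5 passes to a Bayesian problem as in Bubeck et al. (2015), and represents the comparator by a single ghost sample as in Neu & Olkhovskaya (2020). Appendix E uses the second-moment method for spiked models (Perry et al., 2018).

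## B. Proofs of Propositions 1 and 2

**Proposition 1.** Fix $(\mathcal X,o)$. Let the actions produce the points of $\mathcal X$ deterministically, with $R_t\sim\mathcal N(f(M_t),\sigma^2)$. Let the oracle maximize $g_t+o$, and let $\pi$ maximize $f+o$.

Then $\mathrm{Reg}(\pi)-\widetilde{\mathrm{Reg}}(\pi)$ equals the regret for $f+o$ minus the regret for the functions $g_t+o$. The latter is nonpositive. The designer and oracle together form an algorithm for the benchmark bandit, which proves the claim. ∎

**Lemma 1.** *Let $h=F-f_0$, with $(F,X,X')$ as in (1). Suppose that $h(X)\ge a$ almost surely, $\mathbb E\,h(X')^2\le\epsilon^2$ and $a\ge8\epsilon$. Then $\mathfrak R_n\ge na/4$ for all $n\le\sigma^2/(16\epsilon^2)$.*

*Proof.* Let $\mathcal X=\{x:\mathbb E\,h(x)^2\le2\epsilon^2\}$. By Markov's inequality, $\mathbb P(X\in\mathcal X)\ge1/2$. After conditioning on this event, $\mathbb E\,h(x)^2\le4\epsilon^2$ for every $x\in\mathcal X$.

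Use the arms $\mathcal X$, the offsets $-f_0$ and the reward function $F$. The arm means are then given by $h$. Let $P_h$ be the law of the interaction, and let $P_0$ be its law when all means are zero. We have
$$\mathbb E\,\mathrm{KL}(P_0\|P_h)\le2n\epsilon^2/\sigma^2\le1/8,$$
so the average total variation is at most $1/4$.

Under $P_0$, the pulled arm is independent of $h$. It therefore satisfies $h>a/2$ with probability at most $16\epsilon^2/a^2\le1/4$. Under $P_h$, each round thus incurs regret at least $a/2$ with average probability at least $1/2$. ∎

**Proposition 2.** Let $h=F-f_0$ and $s^2=\mathbb E\,h(X')^2+\varepsilon_0^2$. Values $h(X)\le\varepsilon_0$ contribute at most $s$ to $\mathbb E\,h(X)$. The remaining values lie in at most $2\log(eT)$ ranges $(a,2a]$ with $a\le1$.

Fix a range of probability $\alpha>0$ and condition on it. The conditional pair satisfies $\mathbb E\,h(X')^2\le\epsilon^2$, where $\epsilon=s/\alpha\ge\varepsilon_0$. We claim that $a\le23\sqrt D\,\epsilon$.

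We may assume $a\ge8\epsilon$. Then $n=\lfloor\sigma^2/(16\epsilon^2)\rfloor$ lies between $\sigma^2/(32\epsilon^2)$ and $T$. Lemma 1 gives $na/4\le\sigma\sqrt{Dn}$, which implies the claim.

Each range therefore contributes at most $2a\alpha\le46\sqrt D\,s$. Summing proves (1).

For a norm ball and $f_0=0$, multiply $h$ by $\varepsilon_0/(4\epsilon)\le1$ and apply Lemma 1 with $n=T$. This gives $a\le16\epsilon\,\mathfrak R_T/(\sigma\sqrt T)$ whenever $a\ge8\epsilon$, and the rest of the argument is unchanged. ∎

## C. Proof of Theorem 1

We first show that decoupling forces small entropy. We then analyze Algorithm 1 on a cover.

### C.1. Entropy

Let $u=5\sqrt\kappa\,\varepsilon_0$. Let $\mathcal P\subseteq\mathcal F$ be a maximal set whose pairwise sup-distances exceed $u$. It is a $u$-cover of $\mathcal F$.

**Lemma 2.** $\log|\mathcal P|\le C\kappa\log^3(e|\mathcal M|T)$.

*Proof.* Round all values to the nearest multiple of $\varepsilon_0$. A *split* is a triple $(x,v,v')$, where $x\in\mathcal M$ and $v,v'$ are possible rounded values with $v'-v>4\sqrt\kappa\,\varepsilon_0$. There are at most $Y=16|\mathcal M|T$ splits. Any two members of $\mathcal P$ take the two values of some split.

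A family *shatters* a set of splits at distinct points if every choice of one value per split is realized by some rounded member.

*Large families shatter many sets.* We show by induction that any $(2Y)^r$ members of $\mathcal P$ shatter at least $2^r$ sets, counting the empty set. Group the members into disjoint pairs. Some split $(x,v,v')$ separates at least $(2Y)^{r-1}$ of the pairs.

The subfamilies with values $v$ and $v'$ at $x$ each shatter at least $2^{r-1}$ sets, none of which involves $x$. A set shattered by both subfamilies remains shattered by the whole family after $(x,v,v')$ is added. This gives at least $2^r$ sets in total.

*No large set is shattered.* Suppose that $k=\lceil16\kappa\log(eT)\rceil$ splits, at points $x_1,\dots,x_k$, are shattered. Let $f_0$ take all the lower values, and let $F_i$ take the upper value only at $x_i$. Then $h_i=F_i-f_0$ satisfies
$$h_i(x_i)>3\sqrt\kappa\,\varepsilon_0,\qquad|h_i(x_j)|\le\varepsilon_0\quad(j\ne i).$$
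At least $8\kappa$ of the heights $h_i(x_i)$ lie in a single range $(a,2a]$ with $a\ge3\sqrt\kappa\,\varepsilon_0$. Apply (1) to a uniformly chosen index among them. This gives $a^2\le a^2/2+2\kappa\varepsilon_0^2$, a contradiction.

At most $(Y+1)^k$ sets are therefore shattered. Hence $|\mathcal P|\ge(2Y)^r$ implies $r\le k\log_2(Y+1)$, which proves the lemma. ∎

### C.2. True Regret

Write $b_t=\min\{\gamma v_t,2\}$. We first show that
$$\mathbb E_{\rho_t}\big[(h-\bar h_t)(x)-b_t(x)\big]\le\Xi:=\frac\kappa{2\gamma}+\sqrt\kappa\,\varepsilon_0.\tag{4}$$
Points outside $G=\{x:\gamma v_t(x)\le2\}$ contribute at most zero. Applying (1) to $\rho_t$ conditioned on $x\in G$ gives, for each $f_0\in\mathcal F$,
$$\mathbb E\big[(h-f_0)(x)\mathbf 1_G(x)\big]\le\sqrt{\kappa\big(\mathbb E[(h-f_0)(x')^2\mathbf 1_G(x')]+\varepsilon_0^2\big)}.$$
Average over an independent $f_0$ with the law of $h$, and put $v=\mathbb E[v_t(x)\mathbf 1_G(x)]$. The left side of (4) is then at most $\sqrt{2\kappa v}+\sqrt\kappa\,\varepsilon_0-\gamma v\le\Xi$.

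Next define
$$U_t=(h-g_t)(x)-(h-g_t)(M_t),\qquad d_t=h(M_t)-r_t,\qquad Z_t=U_t-4\gamma(d_t^2-2d_t\xi_t).$$
Here $|U_t|\le6$ and $|d_t|\le3$. The update in Algorithm 1 is $\rho_{t+1}\propto\rho_te^{\eta Z_t}$, because the term $\xi_t^2$ is common to all pairs.

Condition on the past and on $(S_t,A_t,M_t)$. Use sub-Gaussianity, then $e^y\le1+y+y^2$ for $y\le1$, and $8\eta\gamma d_t^2\le1$:
$$\mathbb E\,e^{\eta Z_t}\le e^{\eta(U_t-2\gamma d_t^2)}\le1+\eta(U_t-\gamma d_t^2)+72\eta^2.$$
Under $\rho_t$, the mean of $U_t$ is at most $\Xi+b_t(M_t)$ by (4). The mean of $\gamma d_t^2$ is at least $\gamma v_t(M_t)\ge b_t(M_t)$. The normalizing constant of the update therefore has conditional expectation at most $\exp(\eta(\Xi+1/\gamma))$.

Let $H=\log(|\mathcal P||\mathcal M|)$. Since $\rho_{T+1}\le1$, Jensen's inequality gives, for every fixed pair $(h,x)$,
$$\mathbb E\sum_tZ_t\le H/\eta+T(\Xi+1/\gamma).$$
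Take $h\in\mathcal P$ within $u$ of $f$, so that $|d_t|\le\zeta:=u+\mathcal E$, and average over $x\sim Q_\pi$. This yields
$$\mathrm{Reg}(\pi)-\widetilde{\mathrm{Reg}}(\pi)\le72\gamma\sigma^2H+4\gamma\zeta^2T+T(\Xi+1/\gamma)+2\zeta T.$$
Choose $\gamma=\sqrt{\kappa T/(\sigma^2H+\zeta^2T)}$. The right side is at most $C\sqrt{\kappa T(\sigma^2H+\zeta^2T)}$. If this $\gamma$ is below $1$, use $g_t=0$ instead, whose price is at most $4T$.

Lemma 2 and Proposition 2 complete the proof. ∎

## D. Proof of Theorem 2

### D.1. Reduction to a Bonus Rule

**Lemma 3.** *If the bonus rule in epoch $j$ has cost $V_j$, the price of Algorithm 2 is at most*
$$2n_0+2\mathcal ET+\sum_{j\text{ not last}}\big(4V_j+8n_jk_j\mathcal E^2+16k_j\sigma^2\log(3K)\big).$$

*Proof.* Fix an epoch other than the last, and drop its index. Its rewards are not used until it ends, and the oracle does not see them. Hence, given the earlier history and all of the epoch's contexts, actions and mediators, its noises are independent and $\sigma$-sub-Gaussian.

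Define
$$\lambda=\frac a{\sigma^2},\qquad\Gamma(x)=\Big(\Big|\sum_sw_s(x)\xi_s\Big|-\frac a2\|w(x)\|^2\Big)_+.$$
Then $\mathbb E\,e^{\lambda\Gamma(x)}\le3$ for every $x$. The violation of surrogacy changes the estimate by at most
$$\mathcal E\sqrt n\,\|w\|\le\tfrac a2\|w\|^2+2k\mathcal E^2.$$
Together with (2), this gives, pointwise,
$$\ell-f\le2k\mathcal E^2+\Gamma,\qquad f-\ell\le2\phi+2k\mathcal E^2+\Gamma.$$

Let $\nu$ be the mediator law under the uniform policy. In every later round, the conditional law of $M_t$ given the entire past is at most $K\nu$. Thus $\mathbb E\,e^{\lambda\Gamma(M_t)}\le3K$. By Jensen's inequality, both $\mathbb E\,\Gamma(M_t)$ and $\mathbb E\,Q_\pi\Gamma$ are at most $\log(3K)/\lambda$.

The next epoch has at most $2n$ rounds. Over those rounds,
$$\mathbb E\sum_t\big[Q_\pi(f-\ell)+(\ell-f)(M_t)\big]\le4n\,\mathbb E\,Q_\pi\phi+8nk\mathcal E^2+16k\sigma^2\log(3K).$$
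The bonus in the present epoch contributes $4\sum_t(b_t(M_t)-Q_\pi b_t)$. By (3), this is at most $4V-4nQ_\pi\phi$, so the terms involving $\phi$ cancel.

Finally, using $\ell_{-1}=0$ in the first epoch costs at most $2n_0$. Replacing the true mean rewards by $f$ costs at most $2\mathcal ET$. ∎

### D.2. Constructing the Bonus Rule

For a finite list $S$ of mediator values, let
$$\varphi(S,x)=\sup_{h\in\mathcal F}\Big\{h(x)-\sum_{y\in S}h(y)^2\Big\}\in[0,1].$$
Removing entries from $S$ can only increase $\varphi$.

**Lemma 4 (Leave one out).** *For $S=(x_1,\dots,x_s)$,*
$$\sum_i\varphi(S_{-i},x_i)\le2\kappa+2s\sqrt\kappa\,\varepsilon_0.$$

*Proof.* Let $h_i$ be the maximizers, and put $A=\sum_ih_i(x_i)$. Then $A$ bounds the left side. Since $\varphi\ge0$, we have $\sum_{j\ne i}h_i(x_j)^2\le h_i(x_i)\le1$. Hence $\sum_{i,j}h_i(x_j)^2\le2A$.

Apply (1) to a uniformly chosen index:
$$A\le\sqrt{2\kappa A}+s\sqrt\kappa\,\varepsilon_0\le\kappa+A/2+s\sqrt\kappa\,\varepsilon_0.\qquad∎$$

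**Lemma 5 (Prepayment).** *Let $m=\lceil k(2+\log k)\rceil$. There is a bonus rule of cost*
$$V\le18m\log(e|\mathcal M|)+12n\kappa/k+8n\sqrt\kappa\,\varepsilon_0.$$

*Proof.* If $n<m$, take $b_t=0$. Assume from now on that $n\ge m$.

*Step 1: Duality.* Bonus rules form a finite-dimensional cube, and the left side of (3) is affine on it. By the minimax theorem, the least cost equals
$$\max\Big\{n\,\mathbb E\,\phi(X^*)-8\sum_t\tau_t\Big\}.\tag{5}$$
The maximum is over joint laws of $(X_1,\dots,X_n,X^*)$. Here $p_t$ and $q_t$ are the laws of $X_t$ and $X^*$ given $X_{<t}$, and $\tau_t=\mathbb E\,\mathrm{TV}(p_t,q_t)$. Fix such a joint law.

*Step 2: Coupling.* Draw $Y_t$ from $X_{\le t}$ using fresh randomness, so that given $X_{<t}$ the pair $(X_t,Y_t)$ is a maximal coupling of $p_t$ and $q_t$. Call $t$ *unmatched* if $X_t\ne Y_t$, which has probability $\tau_t$.

Let $\mathcal G_t$ be generated by $(X_{\le t},Y_{\le t})$. Given $\mathcal G_{t-1}$, both $Y_t$ and $X^*$ have law $q_t$.

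*Step 3: Windows.* Partition $[n]$ into intervals with lengths in $[m,2m)$. For an interval $I$, let $J$ be a uniform $k$-subset of $I$. Substituting any fixed $h$ into the supremum defining $\varphi$ shows that
$$n\phi(x)\le\sum_I|I|\,\mathbb E_J\,\varphi(X_J,x).\tag{6}$$

Fix $I=\{s+1,\dots,s+m'\}$. Write $q=q_{s+1}$ and $q'=q_{s+m'+1}$, and let $\bar\tau$ be the average of $\tau_t$ over $I$. Let $\iota=\mathbb E\,\mathrm{KL}(q'\|q)$. This is the mutual information between $X^*$ and $X_I$ given $X_{\le s}$, so these quantities sum to at most $\log|\mathcal M|$ over all intervals.

The chain rule and convexity of KL give
$$\mathbb E\,\mathrm{KL}\big(\mathrm{Law}(Y_I\mid\mathcal G_s)\,\big\|\,q^{\otimes m'}\big)\le\sum_{t\in I}\mathbb E\,\mathrm{KL}(q_t\|q)\le m'\iota.\tag{7}$$

*Step 4: Change of measure.* Fix $J$. For $E\subseteq J$, put
$$u_E=\varphi(Y_{J\setminus E},\cdot),\qquad\Theta_E=\sum_{t\in I\setminus J}\big(\tfrac12qu_E-u_E(Y_t)\big).$$
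Under $q^{\otimes m'}$, we have $\mathbb E\,e^{\Theta_E}\le1$, since $e^{-y}\le1-y/2$ on $[0,1]$. Also $\sum_Ek^{-|E|}\le e$. The Donsker–Varadhan inequality and (7) therefore give
$$\mathbb E\max_E\big(\Theta_E-|E|\log k\big)\le m'\iota+1.$$
Now let $E$ be the set of unmatched indices in $J$, and write $u=u_E$. Then $u=\varphi(X_{J\setminus E},\cdot)\ge\varphi(X_J,\cdot)$, and
$$\frac{m'-k}2\,\mathbb E\,qu\le\sum_{t\in I\setminus J}\mathbb E\,u(Y_t)+m'\iota+1+\mathbb E|E|\log k.\tag{8}$$

*Step 5: Averaging.* Average (8) over $J$, so that $\mathbb E|E|=k\bar\tau$. Choosing $J$ and then a uniform $t\in I\setminus J$ is the same as choosing a uniform $(k+1)$-subset and a uniform member $t$ of it.

Apply Lemma 4 to the matched entries of this subset, and bound each unmatched entry by $1$. The average of $\mathbb E\,u(Y_t)$ is then at most $\omega+\bar\tau$, where $\omega=2\kappa/k+2\sqrt\kappa\,\varepsilon_0$. Since $m'-k\ge\max\{m'/2,\,k\log k\}$, inequality (8) gives
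$$\mathbb E\,qu\le2\omega+4\bar\tau+4\iota+4/m'.$$

For each $J$, the function $u$ is $\mathcal G_{s+m'}$-measurable. Another use of Donsker–Varadhan, with $e^y\le1+2y$ on $[0,1]$, yields
$$\mathbb E\,\varphi(X_J,X^*)\le\mathbb E\,q'u\le\iota+2\,\mathbb E\,qu\le9\iota+4\omega+8\bar\tau+8/m'.$$
Substitute this into (6):
$$n\,\mathbb E\,\phi(X^*)\le18m\log|\mathcal M|+4n\omega+8\sum_t\tau_t+8n/m.$$
The terms $\tau_t$ cancel in (5), and $8n/m\le4n\kappa/k$. ∎

### D.3. True Regret

Take
$$L=\sigma^2\log(3K)+\log(e|\mathcal M|)\log(eT)+\mathcal E^2T.$$
If $\kappa L\ge T$, the designer $g_t=0$ suffices. Otherwise every epoch before the last has $k_j\le2\sqrt{n_j\kappa/L}\le2T$.

By Lemmas 3 and 5, such an epoch contributes at most
$$C\big(k_jL+n_j\kappa/k_j+n_j\sqrt\kappa\,\varepsilon_0\big)\le C\big(\sqrt{n_j\kappa L}+n_j\sqrt\kappa\,\varepsilon_0\big).$$
Summing over the epochs, and adding $2n_0+2\mathcal ET$, gives $C\sqrt{\kappa LT}$. The second statement of Theorem 2 follows from Proposition 2. ∎

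**Corollary 1.** Within an epoch, let $\Sigma_t=I+\sum_{s\le t}z(x_s)z(x_s)^\top$, and use
$$b_t(x)=\min\Big\{1,\ \frac n{4k}\|z(x)\|^2_{\Sigma_{t-1}^{-1}}\Big\}.$$
Completing the square in (2) gives $\phi(x)\le\frac n{4k}\|z(x)\|^2_{\Sigma_n^{-1}}+k/n$. Since also $\phi\le1$, we have $\phi\le b_t+k/n$ for every $t$.

The determinant identity and $y\le2\log(1+y)$ on $[0,1]$ give $\sum_t\|z(x_t)\|^2_{\Sigma_{t-1}^{-1}}\le2\Lambda$. The rule therefore has cost at most $k+n\Lambda/(2k)$.

Lemma 3 does not use finiteness of $\mathcal M$. Apply it with $\kappa=\Lambda$ and $L=\sigma^2\log(3K)+\mathcal E^2T$, and sum as above. The weights in (2) solve a convex program in $n$ variables that involves only kernel evaluations. ∎

## E. Proof of Theorem 3

### E.1. The Class

Identify $\mathcal M=[N]^2$ with the edges of the complete bipartite graph on $2N$ vertices. Put $\delta=1/(4\sqrt N)$ and $l=2\lceil\log_2(2N)\rceil$. Call a cycle *short* if its length is at most $l$.

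For each edge $z$, choose a signing $c_z:\mathcal M\to\{\pm1\}$. We require the following property.

> **(P)** For any $4l$ edge-disjoint short cycles and any $4l$ signs, fewer than $4l^2$ of the signings $c_z$ have those signs as their products along the cycles.

Independent uniform signings satisfy (P) with positive probability. There are at most $2^{4l^3}$ lists of cycles and at most $2^{4l^3}$ sets of $4l^2$ edges $z$. For each such choice, all the products agree with probability $2^{-4l(4l^2-1)}$. The union bound is less than $1$.

The class consists of the functions
$$f_{z,\alpha,\beta}(i,j)=\tfrac12\mathbf 1\{(i,j)=z\}+\delta\,\alpha_i\beta_j\,c_z(i,j),\qquad z\in\mathcal M,\quad\alpha,\beta\in\{\pm1\}^N.$$

### E.2. An Ordinary Algorithm

Fix arms, offsets and a horizon $n\le T$. Discard every arm whose offset is more than $1$ below the largest offset. An optimal arm remains, and all remaining gaps are at most $2$.

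On $A$ such arms, MOSS has regret at most $C\sigma\sqrt{An}$ (Lattimore & Szepesvári, 2020, Theorem 9.1, combined with the trivial bound $2n$ when $A>n$). If fewer than $4N+4l^2$ arms remain, run MOSS.

Otherwise, note that any graph with $2N$ vertices and at least $4N$ edges has a subgraph of minimum degree at least $3$. Counting non-backtracking paths of length $l/2$ shows that this subgraph contains a short cycle. We can therefore extract $4l$ edge-disjoint short cycles from the remaining arms.

Pull each edge of these cycles $\lceil C\sigma^2N\log(NT)\rceil$ times. The four possible values of $f$ are at least $2\delta$ apart. With probability at least $1-1/T$, we thus learn $\alpha_i\beta_jc_z(i,j)$ on all these edges.

The factors $\alpha_i$ and $\beta_j$ cancel in the product along a cycle. By (P), we obtain a list of fewer than $4l^2$ edges that contains $z$. Run MOSS on the remaining arms in this list, together with the remaining arm of largest offset outside it. One of these arms is within $2\delta$ of optimal.

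The testing stage lasts at most $n'=C\sigma^2N\log^3(NT)$ rounds, so it costs at most $2\min\{n,n'\}\le2\sqrt{nn'}$. Moreover, $\delta n\le\sigma\sqrt{Nn}$ because $n\le\sigma^2N^2$. Hence $D\le CN\log^3(NT)$.

### E.3. Every Designer Fails

In the first setting, each edge is an action, and the oracle plays uniformly at random. In the second, action 1 produces a uniform edge, action 2 produces $z$, and the oracle always plays action 1.

In both settings the observed mediators are i.i.d. uniform. Let $\pi$ play the action that produces $z$. For every function in the class,
$$\mathrm{Reg}(\pi)\ge T\big(\tfrac12-2\delta-\tfrac1{2N^2}\big)\ge T/4.$$

Let $P_z$ be the law of the designer's observations when $\alpha$ and $\beta$ are uniform. Let $P_0$ be their law when $f=0$. Put $\lambda=T/(\sigma^2N^2)\le(48B)^{-2}$.

Draw $f$ and $f'$ independently with the same $z$. Then
$$\sum_xf(x)f'(x)\le\frac12+\frac{UV}{16N},\qquad\sum_xf(x)^2f'(x)^2\le2,$$
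where $U$ and $V$ are independent sums of $N$ random signs. Using $e^y\le1+y+y^2$ for $y\le1$,
$$1+\chi^2(P_z\|P_0)=\mathbb E\Big(\frac1{N^2}\sum_xe^{f(x)f'(x)/\sigma^2}\Big)^T\le e^{5\lambda/2}\,\mathbb E\,e^{\lambda UV/(16N)}.$$
Furthermore,
$$\mathbb E\,e^{\lambda UV/(16N)}\le\mathbb E\,e^{\lambda^2U^2/(512N)}\le(1-\lambda^2/256)^{-1/2}\le e^{\lambda/2}.$$
Thus $\chi^2(P_z\|P_0)\le e^{3\lambda}-1\le6\lambda$, and $\mathrm{TV}(P_z,P_0)\le\sqrt{2\lambda}$.

Let $\bar g_t$ be the average of $g_t$ over $\mathcal M$. The surrogate regret against $\pi$ is the expectation of $\sum_t(g_t(z)-\bar g_t)$, which lies in $[-2BT,2BT]$. Under $P_0$, with $z$ uniform and independent, this sum has mean zero.

Averaging over $(z,\alpha,\beta)$ therefore gives
$$\widetilde{\mathrm{Reg}}(\pi)\le4BT\sqrt{2\lambda}\le T/8.$$
Some function in the class satisfies this bound, so the price is at least $T/8$. In the second setting, the surrogate regret against action 1 is zero, so the bound holds against every policy.

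Finally, $\sqrt T\ge c\sigma N/B$ and $N\ge cD/\log^3(NT)$, which give the stated inequality. ∎
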